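# The Price of a Budget for Streaming Semi-supervised Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many unlabeled examples a semi-supervised support vector machine needs when it may store only $B$ of them. We consider one-pass learners that see stored examples only through kernel values and edge weights, but have unlimited computation. For every large $N$ and every $B\le N2^{-100\sqrt{\log N}}$, we construct a high-dimensional Gaussian-kernel task that the unbudgeted machine solves perfectly, with probability 0.99, from 20 labels and $N$ unlabeled examples. On this task, every such learner with budget $B$ needs $2^{\Omega(\log^2(N/B))}$ unlabeled examples to do noticeably better than with none. For the squared (Laplacian) graph penalty of weight $N$, we give a matching algorithm for all bounded kernels and all budgets above a constant multiple of $\log N$.

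## 1 Introduction

Labels are expensive and unlabeled instances are cheap, and semi-supervised learning tries to trade the former for the latter. A standard method joins similar instances in a weighted graph and penalizes the variation of the classifier along its edges. Adding this penalty to the support vector machine (SVM) gives manifold regularization [Belkin et al., 2006]. Every unlabeled instance may then become a support vector, so the model grows with the data that were supposed to be cheap.

In supervised learning this growth is called the curse of kernelization, and it is controlled by a budget on the number of stored instances [Cavallanti et al., 2007, Dekel et al., 2008, Wang et al., 2012]. The Budgeted Semi-supervised SVM (BS3VM) of [Le et al., 2016] applies this remedy to graph regularization, maintaining the budget by removal or projection. Its convergence bound has a gap that depends on what is discarded during the run. This leaves open the question behind the method: can a learner on a budget keep the label savings of semi-supervised learning?

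The existing lower bounds do not answer this question. Those for budgeted kernel learning concern supervised mistakes and regret [Dekel et al., 2008, Li and Liao, 2024]. On separable labeled data, a budget equal to the squared norm of a separator is enough for the Perceptron. Other bounds count kernel evaluations [Cesa-Bianchi et al., 2015, Fernandez et al., 2019], and these are polynomial. Memory–sample trade-offs are known for different problems, including parities [Raz, 2016] and high-precision linear regression [Sharan et al., 2019].

We answer the question in the worst case, for one-pass learners that access instances through the kernel and the edge weights. This class contains BS3VM run on a stream, with any removal or projection rule.

- **A budget can cancel the benefit of unlabeled data** (Theorem 6). Fix $\delta\in(0,1)$. There are tasks on which 20 labels and $N$ unlabeled instances suffice, yet a learner with budget $N^{1-\delta}$ and polynomially many unlabeled instances needs $N^{\Omega(\delta)}$ labels. Its error is no better, up to $o(1)$, than that of a rule that ignores the unlabeled data. This happens even when a perfect classifier fits well within the budget.
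- **For the Laplacian penalty the price is determined** (Theorem 3 and Corollary 8). With regularization weights $N$ and $c\log N\le B\le N2^{-100\sqrt{\log N}}$, computing the optimal prediction to constant accuracy takes $2^{\Theta(\log^2(N/B))}$ unlabeled instances.
- **For the absolute-value penalty of BS3VM the critical budget is determined** (Corollary 8). With weights $C=C'$, the least budget that allows a polynomial sample size is $C^{2-o(1)}$. Budget $O(C^2)$ is achieved by performing no maintenance at all.

A trade-off of the same shape is known for directed connectivity, with algorithms in [Savitch, 1970, Barnes et al., 1998] and lower bounds for pebble automata in [Edmonds et al., 1999]. Our algorithm borrows Savitch's recursive halving. It also uses the deformed kernel of [Sindhwani et al., 2005] and a subsampled preconditioner, in the spirit of [Rudi et al., 2017].

Our lower bound concerns a random Gram matrix observed on an adaptively chosen graph of small treewidth. Gram matrices observed on a fixed graph were studied in [Brennan et al., 2021]. We use the flow method of [Moser, 1965]. The new ingredient is a flow that changes a hidden correlation, fixes every observable entry, and almost preserves probability.

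## 2 Graph-based Semi-supervised Learning on a Budget

Throughout, $\log$ has base 2, $\|\cdot\|$ is the operator norm on matrices, and $c$ denotes positive absolute constants.

### 2.1 Optimization Problem

Let $K$ be a kernel with $K(x,x)\le1$ and feature map $\Phi$ into a separable Hilbert space. Write $f(x)=\langle f,\Phi(x)\rangle$. The graph is fully connected, with weights $\mu(x,x')\in[0,1]$. Given $l$ labeled examples and $p\in\{1,2\}$, we minimize

$$
J_p(f)=\frac12\|f\|^2+\frac Cl\sum_{i=1}^l\max\{0,1-y_if(x_i)\}+C'S_p(f),
\qquad
S_p(f)=\mathbb E\big[\mu(x,x')\,|f(x)-f(x')|^p\big].
$$

In the *sample* version, $(x,x')$ is uniform among the pairs of training instances that are not both labeled. Then $p=1$ is problem (4) of [Le et al., 2016], and $p=2$ is the Laplacian SVM. In the *population* version, $x$ and $x'$ are independent draws from the instance distribution. We write $f^*$ for the population minimizer.

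### 2.2 Budgeted Learners

A *learner with budget $B$* receives the labeled examples and a test instance, and keeps them free of charge. It draws at most $T$ independent unlabeled instances and holds at most $B$ of them at any time. A discarded instance cannot be recalled.

The learner may evaluate $K$ and $\mu$ on any two instances that it holds, and has no other access to instances. It may be randomized, remember every value it has seen, and compute without limit. It ends by predicting at the test instance.

## 3 A Budgeted Solution for the Laplacian Penalty

In this section $p=2$. We precondition the problem, describe a recursive way to maintain the budget, and then bound its cost. All proofs are in the appendix.

### 3.1 Preconditioning

For a random edge, put $\zeta=\frac12\sqrt{\mu(x,x')}\,(\Phi(x)-\Phi(x'))$, so that $\|\zeta\|\le1$. Let $\Lambda=\mathbb E\,\zeta\zeta^*$ and $\kappa=8C'$. The quadratic part of $J_2$ is $\frac12\langle f,(I+\kappa\Lambda)f\rangle$. Hence $f^*$ predicts like the supervised SVM with kernel

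$$\widetilde K(x,x')=\langle\Phi(x),(I+\kappa\Lambda)^{-1}\Phi(x')\rangle .$$

Fix an integer $1\le b\le\kappa$. Store $M=\lceil cb\log(2b)\rceil$ random edges permanently, let $\widehat\Lambda$ be their average of $\zeta\zeta^*$, and put $P=I+b\widehat\Lambda$. Define

$$
A=P^{-1/2}(I+\kappa\Lambda)P^{-1/2},\quad R=\frac{2\kappa}{b},\quad \rho=1-\frac1R,\quad F=\frac{A-I}{R},\quad W=\rho I-F=I-\frac AR .
$$

We invert $A$ through the powers of $W$. Let $\Theta_j=\sum_{i=0}^{j-1}\rho^{j-1-i}W^i$, with $\Theta_0=0$. Since $\Theta_aF=\rho^aI-W^a$,

$$
\Theta_{a+a'}=\rho^{a'}\Theta_a+\rho^a\Theta_{a'}-\Theta_aF\Theta_{a'},\qquad W^j=\Theta_{j+1}-\rho\Theta_j. \tag{1}
$$

### 3.2 Budget Maintenance Strategy

Given the permanent edges, $b$ fresh edges provide an unbiased estimate of $F$:

$$
\widehat F=P^{-1/2}\Big(\frac12\sum_{i=1}^b\zeta_i\zeta_i^*-\frac bR\widehat\Lambda\Big)P^{-1/2}=XDX^* .
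$$

Here $X$ lists the vectors $P^{-1/2}\zeta$ for the fresh and permanent edges, and $D$ is a known diagonal matrix.

In Algorithm 1, $U$ and $V$ are lists of vectors $P^{-1/2}\phi$, where each $\phi$ is a known combination of features of held instances. By the Woodbury identity, the matrix $U^*V$ can be computed from kernel values and weights among held instances.

**Algorithm 1** Estimating $U^*\Theta_jV$.

```
EST(j, U, V)
1: if j = 1 then return U*V
2: a = floor(j/2);  a' = ceil(j/2);  Sum = 0
3: repeat 3j² times
4:     draw b fresh edges and form X and D
5:     Sum += ρ^a' EST(a,U,V) + ρ^a EST(a',U,V) − EST(a,U,X) D EST(a',X,V)
6:     discard the b fresh edges
7: return Sum/(3j²)
```

### 3.3 Convergence Analysis

Lemma 1 controls the preconditioner, and Lemma 2 controls the recursion. For a random operator $Y$, let $\nu(Y)=\sup_{\|u\|=1}(\mathbb E\|Yu\|^2)^{1/2}$.

**Lemma 1.** *If the constant in $M$ is large enough, then with probability at least 0.995,*
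$$\tfrac12(I+b\Lambda)\preceq P\preceq\tfrac32(I+b\Lambda).$$

**Lemma 2.** *Fix permanent edges satisfying Lemma 1. Algorithm 1 returns $U^*Y_jV$, where $\mathbb EY_j=\Theta_j$ and $\nu(Y_j)\le2j$. It holds at most $b\lceil\log j\rceil$ fresh edges and draws at most $b\,2^{O(\log^2j)}$.*

**Theorem 3.** *Let $p=2$, $C,C'\ge1$, $0<\varepsilon\le1$ and $\tau=2lCC'/\varepsilon$. If $B\ge c\log\tau$ for a large enough constant $c$, a learner with budget $B$ computes $f^*$ at the test instance to within $\varepsilon$, with probability at least 0.99, using*
$$T\le\tau^{O(1)}\,2^{O(\log^2(2+C'/B))}.$$

## 4 Limits of Budget Maintenance

We now construct a task on which this cost cannot be avoided.

### 4.1 The Hard Task

Let $N$ be a sufficiently large integer, and let $B$ be an integer with

$$1\le B\le N\,2^{-100\sqrt{\log N}}. \tag{2}$$

Put

$$
k=\Big\lfloor\frac{\log(N/B)}{60}\Big\rfloor,\quad m=2^k,\quad L=m^2,\quad n=\Big\lfloor\frac N{L^{13}}\Big\rfloor,\quad T_0=2^{k(k-4)},\quad T_*=2^{10^{-4}\log^2(N/B)} .
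$$

Then $k\to\infty$ with $N$, and

$$n\ge BL^{17},\qquad N\le T_*\le2^{0.36(k+1)^2}\le T_0/2. \tag{3}$$

Instances lie in $\mathbb R^n\otimes\mathbb R^L$, viewed as $L$ layers of dimension $n$. The kernel and the weights are Gaussian:

$$K(x,x')=e^{-\|x-x'\|^2/2},\qquad \mu(x,x')=e^{-L^4\|x-x'\|^2/8}.$$

Take orthonormal $v,u_1,\dots,u_m\in\mathbb R^n$. For $j\in[m]$ and $i\in[L-1]$, set

$$
v_j=\sqrt{1-L^{-2}}\,v+L^{-1}u_j,\qquad a_j=L^{-1}v_j\otimes e_{jm},\qquad d_i=(e_i-e_{i+1})/\sqrt2 .
$$

The distribution $\mathcal D$ produces each of the following with probability $1/2$.

- An *anchor* $\pm a_j$, with uniform index and sign. Its label is the sign.
- A *link* $L^{-2}g\otimes d_i$, with uniform type $i$ and with $g$ uniform on the unit sphere. Its label is $+1$.

The links form one tight cluster. A function of moderate norm that is nearly constant on this cluster has nearly the same slope in consecutive layers. In this way the label of one anchor determines all the others.

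### 4.2 Lower Bound Analysis

Lemma 4 shows that this propagation succeeds without a budget. Lemma 5 is the reason that it fails with one.

**Lemma 4.** *Some $f^\circ$ with $\|f^\circ\|^2=4+16L^3$ satisfies $yf^\circ(x)\ge1$ on the support of $\mathcal D$.*

*Moreover, let $p\in\{1,2\}$ and $C=C'=N^{p/2}$. Draw 20 labeled examples, and consider either the population objective or the sample objective with $N$ unlabeled instances. With probability at least 0.99, every $f$ with $J_p(f)\le\min J_p+1$ satisfies $yf(x)\ge1/4$ on the support of $\mathcal D$.*

**Lemma 5.** *Let $k$ be large, let $m,L,T_0$ be as above, and let $\omega\ge1$ be an integer with $\omega L^{15}\le n\le T_0$. Consider $m$ fixed unit vectors in $\mathbb R^n$ with Gram matrix $\Gamma$, assigned the positions $m,2m,\dots,m^2$. Consider also $T_0$ independent uniform unit vectors, assigned arbitrary fixed positions in $[L]$.*

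*A deterministic procedure adaptively reads inner products of pairs whose positions differ by at most 1. Its query graph has the random vectors as vertices and the pairs read among them as edges. Let $\mathcal A$ be an event, determined by the transcript, on which this graph has treewidth at most $\omega$. For any two Gram matrices $\Gamma_0,\Gamma_1\succeq L^{-2}I$ of the fixed vectors,*
$$|\mathbb P_{\Gamma_0}(\mathcal A)-\mathbb P_{\Gamma_1}(\mathcal A)|\le9/L .$$

These two lemmas give the main result.

**Theorem 6.** *Let $N$ be sufficiently large and let $B$ satisfy (2). The task $\mathcal D$, for which $m\ge\frac12(N/B)^{1/60}$, has the following properties.*

1. *For $p\in\{1,2\}$ and $C=C'=N^{p/2}$, the sample minimizer of $J_p$ with 20 labels and $N$ unlabeled instances has error zero with probability at least 0.99.*
2. *With $l$ random labeled examples and no unlabeled data, there is a learner with expected error $\mathrm{err}_l=\frac14(1-\frac1{2m})^l$.*
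3. *For every $l$, every learner with $l$ random labeled examples, budget $B$ and $T\le2^{10^{-4}\log^2(N/B)}$ has expected error at least $\mathrm{err}_l-3/m^2$.*

In particular, such a learner needs more than $m$ labels to reach expected error 0.1. The size of the classifier is not the obstacle. By Lemma 4, the supervised kernel Perceptron never stores more than $20(N/B)^{1/10}$ instances on this task, which is far below the budget when, say, $B\ge\sqrt N$.

When the kernel is a black box, the bound also covers algorithms that compress or mix their stored instances.

**Corollary 7.** *Suppose instances are delivered as distinct uniformly random names of $\lambda\ge\log^2N$ bits. An oracle returns $K$ and $\mu$ on two names already delivered, and an error otherwise. Part 3 of Theorem 6 holds for every algorithm that makes at most $T_*$ draws and oracle calls and keeps at most $\lambda B/2$ bits between them, besides the labeled examples and the test name.*

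### 4.3 The Trade-off

Fix $l=20$ and $C=C'=N^{p/2}$. Let $T_p(N,B)$ be the least $T$ for which some learner with budget $B$ computes $f^*$ at the test instance to within $1/5$, with probability at least 0.99. The learner must succeed for all kernels, weights, distributions and inputs allowed in Section 2.

**Corollary 8.** *There is a constant $c$ such that the following hold for large $N$.*

1. *For $p\in\{1,2\}$ and $B$ satisfying (2), $T_p(N,B)>2^{10^{-4}\log^2(N/B)}$.*
2. *For $c\log N\le B\le N$, $T_2(N,B)\le2^{O(\log N+\log^2(N/B))}$. In this range, $T_2$ is therefore polynomial in $N$ exactly when $B\ge N2^{-O(\sqrt{\log N})}$.*
3. *For $B\ge cN$, $T_1(N,B)\le cN$.*

*Remark 9.* The lower bound is asymptotic, its constants are not optimized, and the dimension grows with $N$. It does not cover repeated passes over a fixed pool. Nor does it cover methods that exploit the coordinates of a known kernel, such as input-space merging or random Fourier features.

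## 5 Conclusion

For one-pass learners with kernel access, a budget polynomially smaller than the unbudgeted sample size can erase the label savings of graph regularization, unless the stream is quasi-polynomially long. No removal or projection rule avoids this. For the Laplacian penalty, recursive maintenance attains the optimal exponent up to a constant factor in the range of Corollary 8. For the absolute-value penalty we have located the critical budget up to a factor $N^{o(1)}$, but we have not proved a matching upper bound at smaller budgets.

## Appendix: Proofs

### A.1 Proof of Lemma 1

We use the intrinsic Bernstein inequality [Tropp, 2015, Theorem 7.7.1]. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. Then for $t\ge\|V\|^{1/2}+b/3$,

$$
\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>t\Big)\le8\,\dfrac{\operatorname{tr}V}{\|V\|}\exp\Big(-\dfrac{t^2}{2\|V\|+2bt/3}\Big).
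$$

The bound is dimension-free and extends to separable Hilbert spaces by finite-dimensional compression.

Let $Z=b(I+b\Lambda)^{-1/2}\zeta\zeta^*(I+b\Lambda)^{-1/2}$. Then $0\preceq Z\preceq bI$, $\mathbb EZ\preceq I$, $\operatorname{tr}\mathbb EZ\le b$ and $\mathbb E(Z-\mathbb EZ)^2\preceq b\,\mathbb EZ$.

Apply the inequality to $M$ centered copies of $Z$, with $t=M/2$ and $V=Mb(\mathbb EZ+ee^*)$ for a unit vector $e$. Their average has norm at most $1/2$, except with probability $8(b+1)e^{-M/(18b)}\le0.005$. Conjugating by $(I+b\Lambda)^{1/2}$ gives the claim. ∎

### A.2 Proof of Lemma 2

The functional $\nu$ is a norm, and conditioning shows that $\nu(YY')\le\nu(Y)\nu(Y')$ for independent operators. The average of $r$ independent copies of $Y$ has $\nu^2\le\|\mathbb EY\|^2+\nu(Y)^2/r$.

Let $Z=\sum_{i\le b}P^{-1/2}\zeta_i\zeta_i^*P^{-1/2}$. Lemma 1 gives $\mathbb EZ\preceq2I$. Each summand is positive with norm at most 1, so $\mathbb EZ^2\preceq\mathbb EZ+(\mathbb EZ)^2\preceq6I$. Therefore $\nu(\widehat F)\le\sqrt6/2+1/R\le2$.

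We have $Y_1=I$. For $j\ge2$, $Y_j$ is the average of $3j^2$ independent copies of

$$\rho^{a'}Y_a+\rho^aY_{a'}-Y_a'\widehat FY_{a'}',$$

in which the five random operators are independent. By induction and (1), this expression has mean $\Theta_j$ and satisfies $\nu\le2j+8aa'\le3j^2$. Lemma 1 gives $\frac23I\preceq A\preceq RI$, so $\|W\|\le1$ and $\|\Theta_j\|\le j$. Hence $\nu(Y_j)^2\le j^2+9j^4/(3j^2)=4j^2$.

The recursion has depth $\lceil\log j\rceil$. Each level holds one block of edges and makes at most $12j^2$ recursive calls, which gives the resource bounds. ∎

### A.3 Proof of Theorem 3

Take $b=\min\{\lfloor\kappa\rfloor,\lfloor B/(c\log\tau)\rfloor\}$ and $\varepsilon_0=(\varepsilon/4C)^4$, and condition on the event of Lemma 1. Let $U$ list $P^{-1/2}\Phi(x)$ for the labeled and test instances. These vectors have norm at most 1, and the matrix of $\widetilde K$ on these instances is $U^*A^{-1}U$.

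*Estimating the matrix.* We have $A^{-1}=R^{-1}\sum_{j\ge0}W^j$ and $0\preceq W\preceq(1-\frac2{3R})I$. Keeping only the terms $j<j_0$, where $j_0=\lceil\frac{3R}2\ln\frac{3(l+1)}{\varepsilon_0}\rceil$, changes $U^*A^{-1}U$ by at most $\varepsilon_0/2$ in Frobenius norm.

By (1) and Lemma 2, the truncated matrix has an unbiased estimate whose entries have root mean square at most $4j_0^2$. Average $O(j_0^4l^2/\varepsilon_0^2)$ copies. With probability at least 0.995, the total Frobenius error is at most $\varepsilon_0$. Projection onto the positive semidefinite cone does not increase this error. The learner solves the supervised SVM with the projected matrix.

*Stability.* Use as features the columns of the square roots of the true and estimated matrices. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [Bhatia, 1997, Theorem X.1.1]. So corresponding features differ by at most $\delta=\sqrt{\varepsilon_0}$, and all have norm at most 2.

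The two SVM minimizers $w,\widehat w$ then lie in the ball of radius $2C$, on which the two objectives differ by at most $2C^2\delta$. Adding the two strong convexity inequalities gives $\|w-\widehat w\|^2\le4C^2\delta$. The predictions differ by at most $2C\sqrt\delta+2C\delta\le\varepsilon$.

*Resources.* Since $R\le16C'$, the learner holds $M+b\lceil\log j_0\rceil=O(b\log\tau)$ edges, which fits the budget when $c$ is large. Also $j_0=O((1+C'/B)\log^2\tau)$. The bound on $T$ follows from Lemma 2, because $2^{O((\log\log\tau)^2)}\le\tau^{O(1)}$. ∎

### A.4 Proof of Lemma 4

Use the feature map $\Phi(x)=e^{-\|x\|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$. Let $f_0$ and $w$ be the components of $f$ of degrees 0 and 1. For $\|x\|\le1$ we have $\|\Phi(x)-(1,x,0,\dots)\|\le\|x\|^2$, and so

$$|f(x)-f_0-\langle w,x\rangle|\le\|f\|\,\|x\|^2. \tag{4}$$

*A good classifier.* Let $\mathbf 1=\sum_ie_i$ and

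$$f^\circ(x)=e^{-\|x\|^2/2}\big(2+4L\langle v\otimes\mathbf 1,x\rangle\big).$$

Its squared norm is $4+16L^3$. It equals $2e^{-L^{-4}/2}$ on every link and $2\pm4+o(1)$ at $\pm a_j$, so it has margin at least 1.

Two distinct instances that are not both links are at distance at least $1/(2L)$, so their weight is at most $e^{-L^2/32}$. By (3), $C'S_p(f^\circ)\le64Ne^{-L^2/32}\le1$. Every $f$ in the statement therefore has $J_p(f)\le10L^3$. Since $C\ge L^{15}$, it follows that

$$
\|f\|\le5L^{3/2},\qquad S_p(f)^{1/p}\le10L^3/\sqrt N,\qquad y_if(x_i)\ge\tfrac12\quad(i\le20). \tag{5}
$$

*Consecutive layers agree.* If $x=L^{-2}g\otimes d_i$ and $x'$ is any link, put

$$\xi_i(x,x')=\operatorname{sgn}\langle v,g\rangle\,(\Phi(x)-\Phi(x')).$$

Put $\xi_i=0$ otherwise. For independent $x,x'$,

$$
\mathbb E\xi_i=\frac{\psi_i}{4(L-1)},\qquad\text{where }\ \psi_i=\mathbb E_g\big[\operatorname{sgn}\langle v,g\rangle\,\Phi(L^{-2}g\otimes d_i)\big].
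$$

Let $\bar\xi_i$ be the average of $\xi_i$ over ordered pairs of different unlabeled draws. In the population version, let $\bar\xi_i=\mathbb E\xi_i$.

We have $\sum_i\|\xi_i\|^2\le4L^{-4}$. The sample average is also an average, over permutations of the sample, of means of $\lfloor N/2\rfloor$ independent terms. Jensen's inequality gives $\sum_i\mathbb E\|\bar\xi_i-\mathbb E\xi_i\|^2\le12L^{-4}/N$. Thus, with probability at least $1-12/L$,

$$\|\bar\xi_i-\mathbb E\xi_i\|\le L^{-3/2}/\sqrt N\quad\text{for all }i.$$

Pairs of links have weight at least $1/2$, and unlabeled pairs make up at least half of the edges. Hence $|\langle f,\bar\xi_i\rangle|\le(4S_p(f))^{1/p}$. By (5) and $N\ge nL^{13}$,

$$|\langle f,\psi_i\rangle|=O(L^4/\sqrt N)=O(L^{-5/2}n^{-1/2}).$$

The degree-0 component of $\psi_i$ vanishes. Its degree-1 component is $e^{-L^{-4}/2}L^{-2}\gamma\,v\otimes d_i$, where $\gamma=\mathbb E|\langle v,g\rangle|\ge(3n)^{-1/2}$. For an independent copy $g'$ of $g$, the remaining components have total squared norm at most

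$$\sum_{j\ge2}L^{-4j}\,\mathbb E|\langle g,g'\rangle|^j/j!\le L^{-8}/n .$$

They contribute $O(L^{-5/2}n^{-1/2})$ to $\langle f,\psi_i\rangle$. We conclude that $|\langle w,v\otimes d_i\rangle|=O(L^{-1/2})$ for all $i$.

*Propagation.* Summing over layers, all the numbers $L^{-1}\langle w,v\otimes e_i\rangle$ lie within $O(L^{-1/2})$ of one number $\theta$. From (4), (5) and $\|v_j-v\|\le2/L$ we get

$$f(\pm a_j)=f_0\pm\theta+O(L^{-1/2}),\qquad f(x)=f_0+O(L^{-1/2})\ \text{ on links}.$$

Except with probability $2^{-20}+(3/4)^{20}<0.004$, the labeled examples include a link and a negative anchor. Then (5) gives $f_0\ge\frac12-o(1)$ and $f_0-\theta\le-\frac12+o(1)$. Hence $\theta>0$, and $yf(x)\ge1/4$ on the whole support. ∎

### A.5 Proof of Lemma 5

Write $g_a$ for the vectors and $\pi_a$ for their positions. Call $|\pi_a-\pi_b|$ the *length* of the pair $(a,b)$. Put

$$\Gamma_t=(1-t)\Gamma_0+t\Gamma_1,\qquad \alpha=L^{-6}/8,\qquad h=2\omega k^2 .$$

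For large $k$ we have $h\log T_0\le nL^{-14}$ and $h+m\le n/2$.

**Step 1: small sets are well conditioned.** For a set of at most $h$ random vectors together with all fixed vectors, write the Gram matrix as

$$G=G^0+Z,\qquad G^0=\Gamma_t\oplus I.$$

Let $\mathcal G$ be the event that $\|Z\|\le\alpha$ for every such set.

The singular values of a matrix of $h$ independent uniform unit columns lie within $(c\sqrt h+u)/\sqrt n$ of 1, except with probability $2e^{-c'u^2}$ [Vershynin, 2012, Theorem 5.58]. Since $\sqrt{h/n}\le L^{-7}$, the block of $Z$ between random vectors has norm at most $\alpha/2$ for all sets, except with probability $2T_0^he^{-c\alpha^2n}$.

Also, $\mathbb P(|\langle u,g\rangle|>s)\le2e^{-ns^2/2}$ for a fixed unit vector $u$. So all inner products between fixed and random vectors are at most $\alpha/(2\sqrt{hm})$ in absolute value, except with probability $2mT_0e^{-\alpha^2n/(8hm)}$. These entries then contribute at most $\alpha/2$ to $\|Z\|$.

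As $\alpha^2n\ge L^2h\log T_0/64$, we obtain $\mathbb P_{\Gamma_t}(\mathcal G^c)\le e^{-L}$ for every $t$.

**Step 2: coordinates adapted to a query graph.** Fix a graph $H$ of treewidth at most $\omega$ on the random vectors. Every subgraph of $H$ has a set of at most $\omega+1$ vertices whose removal leaves components of at most half its size. Arrange such a set in a path and recurse on the components below it. This gives a rooted forest of height at most $(\omega+1)(1+\log T_0)\le h$ in which every edge of $H$ joins a vertex to an ancestor [Bodlaender et al., 1995].

For a random vector $z$, let $\mathrm{An}(z)$ consist of the fixed vectors followed by the proper ancestors of $z$, from the root down. Our coordinates are

$$y=(y_z)_z,\qquad y_z=(\langle g_z,g_a\rangle)_{a\in\mathrm{An}(z)}.$$

The Gram matrix $G_z$ of $\mathrm{An}(z)$ is a function of $t$ and of the coordinates of the ancestors. Put

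$$c_z=G_z^{-1}y_z,\qquad q_z=y_z^{\mathsf T}c_z,\qquad n_z=\tfrac12\big(n-|\mathrm{An}(z)|-2\big).$$

Given the ancestors, $y_z$ is distributed as $G_z^{1/2}$ times the first $|\mathrm{An}(z)|$ coordinates of a uniform unit vector. So $y$ has density

$$\varphi_t(y)=\mathrm{const}\cdot\prod_z(\det G_z)^{-1/2}(1-q_z)^{n_z}, \tag{6}$$

with a constant independent of $t$. We work in the open set $\Omega$ on which $\|Z\|<2\alpha$ for every root-to-leaf path. This set does not depend on $t$, and on it $G_z\succeq\frac12L^{-2}I$.

**Step 3: the flow.** For positions $s,s',s''$, set $\chi(s;s',s'')=0$ if $|s'-s''|\le2$. Otherwise set it to $1$, $\frac12$ or $0$ according as $|s-s'|$ is greater than, equal to, or less than $|s-s''|$. The triangle inequality gives

$$\chi(s;s',s'')\ne0\ \Longrightarrow\ 3\le|s'-s''|\le2|s-s'|. \tag{7}$$

We define symmetric velocities $\Delta_{ab}$ for the Gram entries, from the roots down. Diagonal entries have velocity 0, and the block of fixed vectors has velocity $\Gamma_1-\Gamma_0$. For a random vector $z$, let

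$$
(\Delta_{za})_{a\in\mathrm{An}(z)}=\dot y_z=M_zc_z,\qquad (M_z)_{ab}=\chi(\pi_z;\pi_a,\pi_b)\,\Delta_{ab}\quad(a,b\in\mathrm{An}(z)). \tag{8}
$$

This is a smooth time-dependent vector field on $\Omega$. By (7), **entries of length at most 1 do not move**. Moreover,

$$M_z+M_z^{\mathsf T}=\dot G_z-E_z,$$

where $E_z$ consists of the entries of $\dot G_z$ of length exactly 2.

The matrices $M_z$ and $G_z$ do not depend on $y_z$. The divergence of the field is therefore

$$\sum_z\operatorname{tr}(M_zG_z^{-1})=\tfrac12\sum_z\operatorname{tr}\big((\dot G_z-E_z)G_z^{-1}\big).$$

Also $\dot q_z=2c_z^{\mathsf T}M_zc_z-c_z^{\mathsf T}\dot G_zc_z=-c_z^{\mathsf T}E_zc_z$. Differentiating (6) along the flow, we find

$$
\frac d{dt}\ln\varphi_t(y(t))+\operatorname{div}\dot y=\sum_z\Big[-\frac12\operatorname{tr}(E_zG_z^{-1})+n_z\frac{c_z^{\mathsf T}E_zc_z}{1-q_z}\Big]. \tag{9}
$$

So the flow nearly preserves probability if entries of length 2 move very slowly.

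**Step 4: halving the length divides the speed by $L$.** Fix a root-to-leaf path, preceded by the fixed vectors, and let $G,Z,\Delta$ be its matrices. Let $\mathrm{Tri}$ keep the entries $(z,a)$ for which $z$ is random and $a$ precedes $z$, and set all other entries to zero.

Dyadic splitting writes a strict lower triangle as a sum of $\lceil\log(h+m)\rceil$ pieces, each a direct sum of submatrices. Hence $\|\mathrm{Tri}\,X\|\le\lceil\log n\rceil\|X\|\le L\|X\|$.

Let $Q$ have rows $c_z^{\mathsf T}$, padded with zeros, and zero rows for the fixed vectors. The equations $G_zc_z=y_z$ say that $\mathrm{Tri}(QG)=\mathrm{Tri}\,Z$. Since the fixed vectors come first, $\mathrm{Tri}(QG^0)=QG^0$. Thus

$$QG^0=\mathrm{Tri}(Z-QZ).$$

On $\Omega$ this gives $\|Q\|\le2\alpha L^3(1+\|Q\|)$, and so $\|Q\|\le L^{-3}/2$. In particular, $\|c_z\|\le1$ and $q_z\le1/2$.

Write $X[s,s']$ for the block of $X$ with rows at position $s$ and columns at position $s'$, padded with zeros. Let

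$$\beta(d)=\max_{|s-s'|\le d}\|\Delta[s,s']\|.$$

Equation (8) reads

$$(\mathrm{Tri}\,\Delta)[s,s']=\mathrm{Tri}\Big(\sum_{s''=1}^L\chi(s;s',s'')\,Q[s,s'']\,\Delta[s'',s']\Big).$$

By (7), this block has norm at most $L^2\|Q\|\,\beta(2|s-s'|)$. Since $\dot Z=\mathrm{Tri}\,\Delta+(\mathrm{Tri}\,\Delta)^{\mathsf T}$,

$$\|\dot Z[s,s']\|\le\beta(2|s-s'|)/L. \tag{10}$$

Now $\Delta=\dot G^0+\dot Z$. Each block of $\dot G^0$ has norm at most 2, and vanishes if $|s-s'|<m$. So (10) gives $\beta(\infty)\le2+\beta(\infty)/L$, whence $\beta(\infty)\le4$. It also gives $\beta(d)\le\beta(2d)/L$ for $d<m=2^k$. Iterating, $\beta(2)\le4L^{1-k}$.

The entries of length 2 occupy two block diagonals, and $\dot Z$ consists of $L\times L$ blocks of norm at most $4/L$. Therefore

$$\|E_z\|\le8L^{1-k},\qquad\|\dot Z\|\le4. \tag{11}$$

Each term of (9) is at most $(\frac12nL^2+n)\|E_z\|\le nL^2\|E_z\|$ in absolute value. Since $nT_0\le T_0^2=L^{k-4}$, the right side of (9) is at most $8nT_0L^{3-k}\le8/L$ in absolute value.

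**Step 5: summing over query graphs.** Let $\delta=\alpha/8$. By (11), a trajectory that starts with $\|Z\|\le\alpha$ on all paths keeps $\|Z\|\le3\alpha/2$ for time $\delta$. So the flow map $\Psi$ from time $t$ to time $t+\delta$ is defined and injective near these starting points. By (9) and Liouville's formula,

$$\varphi_{t+\delta}(\Psi y)\,|\det D\Psi(y)|\ge e^{-8\delta/L}\varphi_t(y).$$

Let $\mathcal A_H$ be the event that $\mathcal A$ occurs and the query graph equals $H$. Whether it occurs depends only on coordinates of $y$ of length at most 1, because changing unread entries does not change the run. Hence $\Psi$ preserves $\mathcal A_H$, and a change of variables gives

$$\mathbb P_{\Gamma_{t+\delta}}(\mathcal A_H)\ge e^{-8\delta/L}\,\mathbb P_{\Gamma_t}(\mathcal A_H\cap\mathcal G).$$

The events $\mathcal A_H$ partition $\mathcal A$, and $\mathcal G$ does not depend on $H$. Summing over $H$,

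$$\mathbb P_{\Gamma_{t+\delta}}(\mathcal A)\ge\mathbb P_{\Gamma_t}(\mathcal A)-8\delta/L-e^{-L}.$$

After $1/\delta=64L^6$ steps, the total loss is at most $8/L+64L^6e^{-L}\le9/L$. Exchanging $\Gamma_0$ and $\Gamma_1$ completes the proof. ∎

### A.6 Proof of Theorem 6

Part 1 follows from Lemma 4.

For part 2, copy the label of a labeled instance at distance 0 from the test instance, or negate the label of one at distance $2/L$. If there is neither, predict $+1$. Distances can be read from $K$. This rule errs exactly on the negative anchors whose index is absent from the labeled sample, which has probability $\mathrm{err}_l$.

For part 3 we may assume $l\le L$, since otherwise $\mathrm{err}_l\le e^{-m/2}\le3/m^2$. We even reveal the Euclidean inner products of held instances.

Draw independent uniform signs $s_1,\dots,s_m$. Generate each anchor as $\sigma s_ja_j$, with a fresh uniform index $j$ and a fresh uniform sign $\sigma$. This leaves the distribution of the data unchanged. The label of this anchor is $\sigma s_j$, and the vectors $s_jv_j$ have Gram matrix

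$$\Gamma(s)=(1-L^{-2})\,ss^{\mathsf T}+L^{-2}I.$$

Condition on the learner's coins and, for each draw, on its link type $i$ or its pair $(j,\sigma)$. With probability $2\,\mathrm{err}_l$, the test instance is an anchor whose index $j$ is absent from the labeled sample. Suppose this happens, and condition also on all signs $s_{j'}$ with $j'\ne j$. The training labels are now fixed, while the test label is determined by the uniform sign $s_j$.

Assign position $i$ to links of type $i$, and position $j'm$ to $s_{j'}v_{j'}$. Instances whose positions differ by more than 1 are orthogonal. Every other inner product is a known multiple of an inner product of the underlying unit vectors. So the learner is a procedure of the kind considered in Lemma 5.

By (3) there are at most $T+l\le T_0$ links, and we pad with unused vectors. The successive sets of held links form a path decomposition of the query graph. Its treewidth is therefore at most $\omega=B+L$, and (3) gives $\omega L^{15}\le n\le T_0$.

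By Lemma 5, flipping $s_j$ changes the probability of predicting $+1$ by at most $9/L$. The conditional error is thus at least $\frac12(1-9/L)$. The expected error is at least $(1-9/L)\,\mathrm{err}_l\ge\mathrm{err}_l-3/m^2$. ∎

### A.7 Proofs of the Corollaries

*Corollary 7.* Again assume $l\le L$. Fix the instances and the coins. Fix also an index $j$, a clock value and a memory state. Run the algorithm from that state, starting with unlabeled draw $j$, and call the names of the earlier unlabeled draws *old*.

Given the other names and the earlier answers, each new string submitted to the oracle is old with probability at most $2T_0/2^\lambda$. At most $2T_0$ strings are submitted. Since $\lambda\ge3600k^2$, the run submits $B$ distinct old names with probability at most

$$(4T_0^2/2^\lambda)^B\le2^{-3\lambda B/4}.$$

There are at most $T_0^22^{\lambda B/2}$ starting configurations. So, except with probability $1/L$, for every $j$ fewer than $B$ earlier unlabeled instances are used after draw $j$.

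In that case, let the $j$-th bag consist of instance $j$, these earlier instances, and the labeled links. The bags form a path decomposition of width at most $B+L$. Repeat the proof of Theorem 6, treating the names as coins. Apply Lemma 5 to the event that the prediction is $+1$ and the treewidth is at most $B+L$. This replaces $9/L$ by $10/L$, and $(1-10/L)\,\mathrm{err}_l\ge\mathrm{err}_l-3/m^2$. ∎

*Corollary 8.* By Lemma 4, a learner as in the definition of $T_p$ has expected error at most 0.02 on $\mathcal D$. Since $\mathrm{err}_{20}-3/m^2\to1/4$, Theorem 6 gives part 1. Part 2 follows from Theorem 3 and part 1.

For part 3, run the stochastic gradient method of [Le et al., 2016] with no budget maintenance, using two fresh instances per step. Its subgradients have norm at most $G=2(C+2C')=6\sqrt N$. For a 1-strongly convex objective and step sizes $1/t$, the iterates satisfy $\mathbb E\|f_t-f^*\|^2\le4G^2/t$ [Rakhlin et al., 2012, Lemma 1]. By Markov's inequality, $O(N)$ steps suffice. ∎
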